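# Riemannian Rigidity of Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The Boltzmann machines of a given topology form a manifold that carries the Fisher metric and a dual pair of flat connections. The connections are usually regarded as structure additional to the metric. We prove that they are already contained in it. Suppose that the network is connected and that every neuron has three neighbors or two nonadjacent neighbors. Then, on any connected open set, however small, the Fisher metric admits exactly one dual pair of flat connections. At almost every point, this pair can be recovered from the Riemann curvature tensor by linear algebra. It follows that the metric near a single machine determines the Kullback information, the wiring, and all the weights and thresholds up to relabeling. Every finite exponential family locally isometric to the manifold reduces to it by a sufficient statistic. Rigidity fails if some neuron has only one neighbor. We also prove rigidity for generic exponential families of every dimension greater than four.**

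## I. Introduction

A family of stochastic networks has two layers of geometry. The first is the Fisher metric (Rao [3]), which measures how well nearby networks can be told apart. The second is a pair of affine connections, which specifies the straight lines and yields a divergence and a Pythagorean theorem (Amari and Nagaoka [5]). Amari, Kurata, and Nagaoka [1] constructed both layers for Boltzmann machines (Ackley, Hinton, and Sejnowski [2]). They proposed studying a neural manifold from the inside, through distance and curvature, and from the outside, through its position among all probability distributions. How much of the outside can be seen from the inside?

The familiar examples suggest that little can. The manifold of all distributions on a finite set is a piece of a round sphere, and the manifold of unconnected neurons is a Euclidean box. In both, the metric looks the same near every point and is compatible with infinitely many dual pairs of flat connections. Euclidean and hyperbolic spaces carry large families of such pairs (Kito [8]). Accordingly, the standard uniqueness theorems for connections and divergences impose statistical invariance as an axiom (Chentsov [4], Amari [9]).

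For a given metric, the existence of a flat dual pair was studied by Amari and Armstrong [7]. Every analytic surface has one locally, whereas a generic metric of dimension three or more has none. The rigidity theorem of Calabi [10] concerns holomorphic isometries, and in the present setting it presupposes one of the connections. Curvature computations for spin models have mostly treated families with a few macroscopic parameters (see Janke, Johnston, and Kenna [11], Ebadi *et al.* [12]). We know of no earlier theorem that recovers a Boltzmann machine, or its dual connections, from the Riemannian metric.

The present paper proves such a theorem for fully connected machines with at least four neurons, for rectangular lattices and fully connected layers of width at least two, and for all connected networks of minimum degree three. An arbitrarily small piece of the manifold, given as an abstract Riemannian manifold, determines the dual connections. It then determines the embedding among probability distributions, the graph, and the weights. This is a converse to the invariance of the Fisher metric under sufficient statistics. The phenomenon also holds for generic exponential families of dimension at least five.

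The proof turns the quadratic relation between curvature and connections into a linear system, and solves that system combinatorially. Recovering an embedding from the Gauss equations is a classical theme (Berger, Bryant, and Griffiths [13]). The linear identity we start from is a form of the Bianchi identity, and its analog in submanifold geometry is known as the Tsinghua principle (Antić *et al.* [14]). What is new here is that its solution is unique for these manifolds.

## II. The Boltzmann Manifold and Dually Flat Structures

### A. Machines of a Given Topology

Let $G$ be a graph on the neurons $1,\dots,n$, whose states are $x_i=\pm1$. Add a vertex $0$ with $x_0=1$ and join it to every neuron, obtaining a graph $\hat G$. We call the edges of $\hat G$ *links*. A link is either an *edge* $ij$ of $G$ or a *spoke* $s_i=0i$.

For a link $e=ab$, put $\chi_e=x_ax_b$. The machine with parameters $w=(w^e)$ has the stationary distribution

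$$p(x;w)=\exp\Big\{\sum_e w^e\chi_e(x)-\psi(w)\Big\}.\tag{1}$$

The spokes carry the thresholds. These distributions form the Boltzmann manifold $B_G$. Its Fisher metric and its cubic form are

$$g=\partial^2\psi,\qquad T=\partial^3\psi,\tag{2}$$

the second and third central moments of the $\chi_e$. The e-connection has the affine coordinates $w$. The m-connection has the affine coordinates $\eta=\partial\psi$, in which $g$ is the Hessian of the Legendre transform $\phi(\eta)$ of $\psi$.

We call $G$ *well connected* if it is connected and every neuron has at least three neighbors or has two nonadjacent neighbors. In such a graph, given any neuron $j$ and any edge $kl$, some neighbor of $j$ lies outside $\{k,l\}$.

### B. Dually Flat Structures

All geometric objects are assumed smooth. A *dually flat structure* on a Riemannian manifold is an ordered pair of flat torsion-free connections that are dual with respect to $g$. Locally it amounts to a coordinate system, up to affine changes, in which $g$ is a Hessian. The third derivative of the potential is its cubic form $T$.

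For a symmetric trilinear form $X$, define the symmetric operator $X_u$ by $g(X_uv,y)=X(u,v,y)$. Let $\nabla^0$ be the Levi-Civita connection and $R$ its curvature tensor. We use two standard facts (Shima [6]; see also [5], [7]). The two connections are

$$\nabla^0_u\mp\tfrac12T_u,\tag{3}$$

and the curvature is the commutator

$$R(u,v)=-\tfrac14[T_u,T_v].\tag{4}$$

Thus $T$ specifies the structure, and $-T$ specifies the same pair in the opposite order.

We call a dually flat manifold *rigid* if, on every nonempty connected open subset, every dually flat structure for $g$ has cubic form $T$ or $-T$.

## III. Recovering the Connections from the Curvature

At a point $P$, consider the following linear equations for an unknown symmetric trilinear form $X$:

$$[X_u,R(v,t)]+[X_v,R(t,u)]+[X_t,R(u,v)]=0\quad\text{for all }u,v,t.\tag{5}$$

Their solution space $L_P$ depends only on the metric. By (4) and the Jacobi identity, it contains the cubic form of every dually flat structure defined near $P$.

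*Theorem 1:* Let $M$ be a connected real-analytic dually flat manifold of dimension at least two. If $\dim L_P\le1$ at one point, then $M$ is rigid. Moreover, outside a closed set of measure zero, the only cubic forms satisfying (4) are $\pm T$.

*Proof:* The coefficients of (5) are analytic in $P$. Considering their minors, we find that $\dim L_P\le1$ on an open set $M'$ of full measure. On $M'$ we have $R\ne0$, since otherwise every $X$ would solve (5). Hence $T\neq0$ and $L_P=\mathbb RT$ there. Any form satisfying (4) at a point of $M'$ is therefore $\lambda T$, and (4) gives $\lambda^2=1$.

Let $T'$ be the cubic form of a dually flat structure on a connected open set $U$. On $U\cap M'$ we have $T'=\pm T$ with a locally constant sign. Let $U_\pm$ be the set where $T'\mp T$ vanishes to infinite order. These two sets are closed in $U$ and cover a dense subset, so they cover $U$. They are disjoint, because the nonzero analytic tensor $T$ cannot vanish to infinite order. One of them is therefore all of $U$. ∎

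Where $\dim L_P=1$, the theorem gives a procedure: solve (5), normalize the solution by (4), and substitute it in (3). To prove rigidity, it suffices to solve (5) at one convenient machine.

## IV. Rigidity of the Boltzmann Manifold

### A. The Curvature at the Origin

At $w=0$ the functions $\chi_e$ are orthonormal, so we may regard the links as an orthonormal basis of the tangent space. We also regard each link as a two-element set and write $\oplus$ for symmetric difference. *A set that is not a link stands for the zero vector.*

Two links are *partners*, written $u\sim v$, if $u\oplus v$ is a link. This means that they are two sides of a triangle of $\hat G$. The partners of $s_j$ are the links $s_i$ and $ij$, where $i$ is a neighbor of $j$. We write $[u\sim v]$ for the indicator of this relation.

*Theorem 2:* At $w=0$, for any links $u,v,y$,

$$R(u,v)y=\tfrac14\big([u\sim y]-[v\sim y]\big)\,(u\oplus v\oplus y).\tag{6}$$

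*Proof:* The expectation of $\chi_u\chi_v\chi_y$ is 1 if the three links form a triangle, and is 0 otherwise. Hence $T_vy=v\oplus y$ and $T_uT_vy=[v\sim y]\,(u\oplus v\oplus y)$. Substitute in (4). ∎

In particular, the scalar curvature at the origin is $3/2$ times the number of triangles of $\hat G$.

### B. Relations Among the Components

For links $u,v,t,y,z$, put $\epsilon_u=[u\sim y]$, and likewise for $v$ and $t$. Define

$$\begin{aligned}\Phi(u,v,t;y,z)={}&(\epsilon_t-\epsilon_v)\,X(z,u,v\oplus t\oplus y)\\&+(\epsilon_u-\epsilon_t)\,X(z,v,t\oplus u\oplus y)\\&+(\epsilon_v-\epsilon_u)\,X(z,t,u\oplus v\oplus y).\end{aligned}\tag{7}$$

For a skew operator $A$ we have $g([X_u,A]y,z)=X(u,z,Ay)+X(u,y,Az)$. By (6), system (5) at the origin therefore consists of the equations

$$E(u,v,t;y,z):\qquad\Phi(u,v,t;y,z)+\Phi(u,v,t;z,y)=0.\tag{8}$$

In the next two lemmas, $X$ is any solution.

*Lemma 1:* Let $u,y,h$ be the sides of a triangle, let $v\not\sim y$, and let $f$ be any link. Put $\delta_u=[u\sim f]$, and likewise for $v$ and $y$. Then

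$$\begin{aligned}X(u,v,f)={}&X(y,f,v\oplus h)+(\delta_v-\delta_y)X(y,u,v\oplus y\oplus f)\\&+(\delta_y-\delta_u)X(y,v,h\oplus f)+(\delta_u-\delta_v)X(y,y,u\oplus v\oplus f).\end{aligned}\tag{9}$$

In particular,

$$X(y,u,v)=X(y,y,v\oplus h),\tag{10}$$

$$X(u,u,v)=X(y,y,v)\quad\text{if also }v\not\sim u,\tag{11}$$

$$X(u,v,v)=0\quad\text{if $v$ has no vertex on the triangle.}\tag{12}$$

*Proof:* Equation (9) is $E(u,v,y;y,f)$. The other three are its cases $f=y$, $f=u$, and $f=v$. ∎

*Lemma 2:* Let $ab$ be a link, and let $c,d$ be distinct common neighbors of $a$ and $b$ in $\hat G$. Then

$$X(ab,ab,bc)=X(ab,ad,cd),\tag{13}$$

$$X(ab,bc,bd)=X(ad,bd,cd),\tag{14}$$

$$X(ab,bc,bc)=X(ab,ad,ad),\tag{15}$$

$$X(ab,ac,bc)=X(ab,ad,bd).\tag{16}$$

Furthermore, if two distinct vertices $d,d'$ are each adjacent to all the vertices of a triangle $abc$, then

$$X(ab,ab,bc)=0.\tag{17}$$

*Proof:* We evaluate (7) in the following instances of (8). In the last row, $\nu=0$ if $dd'$ is a link and $\nu=1$ otherwise.

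| $(u,v,t;y,z)$ | Case | $\Phi(u,v,t;y,z)$ | $\Phi(u,v,t;z,y)$ |
|---|---|---|---|
| $(ac,ad,ab;ab,bd)$ | any | $0$ | $X(ab,ab,bc)-X(ab,ad,cd)$ |
| $(ab,ac,ad;bd,bd)$ | any | $X(ab,bc,bd)-X(ad,bd,cd)$ | the same |
| $(bc,ad,cd;ab,ab)$ | $cd$ a link | $X(ab,ad,ad)-X(ab,bc,bc)$ | the same |
| $(ab,ac,bd;bc,ad)$ | $cd$ not a link | $-X(ab,ad,ad)$ | $X(ab,bc,bc)$ |
| $(ac,ad,cd;ab,ab)$ | $cd$ a link | $X(ab,ad,bd)-X(ab,ac,bc)$ | the same |
| $(ab,ac,ad;bc,ad)$ | $cd$ not a link | $-X(ab,ad,bd)$ | $X(ab,ac,bc)$ |
| $(ad,bd',ab;bd,cd')$ | as in (17) | $-\nu X(ab,ad',cd')$ | $-X(ac,ad,bd)$ |

The first six rows give (13)–(16).

For (17), put $Q(f)=X(bc,f,f)$. By (13), applied to the links $ab$ and $ac$, the last row says that $\nu Q(ab)+Q(ac)=0$. The ends of $bc$ have the common neighbors $a,d,d'$, so (15) gives

$$Q(ab)=Q(cd)=Q(bd')=Q(ac).$$

Hence $(1+\nu)Q(ab)=0$. ∎

### C. Uniqueness of the Solution

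*Theorem 3:* If $G$ is well connected and is not the complete graph $K_5$, then every solution of (5) at $w=0$ is a multiple of $T$.

*Proof:* We first determine the components of $X$ that contain a spoke.

*Step 1: $X(s_j,s_j,f)=0$ for every link $f\ne s_j$.*

Suppose first that $f\sim s_j$. Write $s_j=ab$ and $f=bc$, where $c$ is a neighbor of $j$. If another neighbor $d$ of $j$ is not adjacent to $c$, then (13) gives the claim. Otherwise $j$ has two further neighbors, both adjacent to $c$, and (17) gives the claim.

Suppose next that $f\not\sim s_j$. Then $f$ is an edge avoiding $j$, or the spoke of a neuron not adjacent to $j$. In either case it is a side of a triangle $0kl$ with $j\notin\{k,l\}$. Choose a neighbor $m$ of $j$ outside $\{k,l\}$. By (11) and (12),

$$X(s_j,s_j,f)=X(jm,jm,f)=0.$$

*Step 2: $X(s_j,u,v)=0$ if $u\sim s_j$ and $v\not\sim s_j$.*

Apply (10) with $y=s_j$. Since $v\ne u$, we have $v\oplus h\ne s_j$, and Step 1 applies.

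*Step 3: Components in which both other links are partners of $s_j$.*

Let $i,k$ be distinct neighbors of $j$. Step 1 gives $X(s_j,s_i,s_i)=0$, and (15) gives

$$X(s_j,ij,ij)=X(s_j,s_k,s_k)=0.$$

Step 2, applied to $s_i$, gives $X(s_j,s_i,jk)=0$.

We next show that $X(s_j,ij,jk)=0$. If $i$ and $k$ are not adjacent, this is (14) with $(a,b,c,d)=(0,j,i,k)$. If they are adjacent, then $j$ has a third neighbor $m$. Equation (9) with $(u,y,v,f)=(s_j,s_m,ij,jk)$ reads

$$X(s_j,ij,jk)=X(s_m,jk,im)-X(s_m,ij,km),$$

and both terms vanish by Step 2.

Now (14) with $(a,b,c,d)=(j,0,i,k)$ gives $X(s_j,s_i,s_k)=X(s_k,jk,ik)=0$.

The components $X(s_j,s_i,ij)$ remain. By (16) and the connectedness of $G$, they have a common value $\lambda$. Replace $X$ by the solution $X-\lambda T$. We then have

$$X(s_j,u,\,\cdot\,)=0\quad\text{whenever }u\sim s_j,\tag{18}$$

and we must show that $X=0$.

*Step 4: Components in which neither other link is a partner of $s_j$.*

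Suppose that $X(s_j,v,f)\ne0$ with $v,f\ne s_j$. By (18), neither $v$ nor $f$ is a partner of $s_j$, so neither contains $j$. Let $m$ be a neighbor of $j$ that is not on $v$. Apply (9) with $u=s_j$, $y=jm$, and $h=s_m$.

The second term vanishes by (18). The last term can be present only if $v\sim f$. In that case (18) forces $v$ and $f$ to be edges, so $s_j\oplus v\oplus f$ has four elements and the term vanishes too. Hence

$$X(s_j,v,f)=X(jm,f,v\oplus s_m)+[f\sim jm]\,X(jm,v,f\oplus s_m).\tag{19}$$

Suppose that one of $v,f$, say $v$, is an edge. A neighbor $m$ as above exists, and for every such $m$ the first term of (19) is zero. Therefore $f\sim jm$, which means that $f=ml$ for a neighbor $l$ of $j$. Moreover,

$$X(s_l,v,jm)=X(s_j,v,ml)\ne0,\tag{20}$$

so $l\notin v$ by (18). Thus $f$ is an edge disjoint from $v$, and its ends are exactly the neighbors of $j$ outside $v$.

Exchanging $v$ and $f$, we see that the neighbors of $j$ are exactly the four ends of $v$ and $f$. By (20), the same argument applies with any of these four neurons in place of $j$. The five neurons then form a complete graph with no further neighbors. This means that $G=K_5$, which was excluded.

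Suppose instead that $v=s_k$ and $f=s_l$. Then $k$ and $l$ are not neighbors of $j$. For any neighbor $m$ of $j$, (19) becomes $X(s_j,s_k,s_l)=X(s_l,jm,km)$. This is zero by the case just treated.

*Step 5: The remaining components.*

A component containing a spoke can now be nonzero only if it is some $X(s_j,s_j,s_j)$. Let $u,v,f$ be edges with $u\ne v$, and write $u=ij$ with $j\notin v$. Apply (9) with $y=s_j$. No term on the right is $X(s_j,s_j,s_j)$, and each contains $s_j$. Hence $X(u,v,f)=0$.

Only the diagonal components $X(e,e,e)$ are left. For an edge $ij$, choose another neighbor $k$ of $j$. The cycle $0,i,j,k$ contains both $s_i$ and $ij$, and it has the chord $0j$. Every link is thus a side $ab$ of a four-cycle $a,b,c,d$ with chord $ac$. The only diagonal component in $E(ab,bc,cd;ad,ab)$ is $X(ab,ab,ab)$, and its coefficient is 1. Therefore $X=0$. ∎

We can now state the main result.

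*Theorem 4 (Rigidity Theorem):* Let $G$ be well connected. On every nonempty connected open subset of $B_G$, the e- and m-connections form the only dual pair of flat torsion-free connections for the Fisher metric. At almost every point, $g$ and $R$ at that point determine the pair.

*Proof:* For $G\ne K_5$, combine Theorems 1 and 3. For $K_5$, the Appendix supplies a point other than the origin at which $\dim L_P\le1$. ∎

The computation at the origin used only that the neurons are independent, with first three moments $0,1,0$. For $G\ne K_5$, rigidity therefore holds also for real-valued neurons whose reference distributions have these moments, provided that $\psi$ is finite near the origin. Standard Gaussian neurons are an example.

## V. What the Metric Determines

### A. The Divergence and the Learning Rule

Let $G$ be well connected. Suppose that on a connected open set the Fisher metric is the Hessian of a function $\varphi$ in some coordinates $\xi$. By Theorem 4, $\xi$ is an affine function of $w$ or of $\eta$, and $\varphi$ differs from $\psi$ or $\phi$, respectively, by an affine function. Hence the Kullback information, in its two orders, is the only Bregman divergence in any coordinate system that induces the Fisher metric. No invariance axiom is needed.

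Learning by the Riemannian gradient was proposed in [1]. In coordinates of the above kind it takes the mirror form $\frac{d}{dt}\partial_\xi\varphi=-\partial_\xi\ell$ for every loss $\ell$. Theorem 4 says that, up to affine changes, there are exactly two such representations.

### B. The Embedding

Consider any exponential family on a finite set $\Omega$, in a minimal representation

$$q(\omega;\theta)=\mu(\omega)\exp\{\theta\cdot\tau(\omega)-\tilde\psi(\theta)\},\qquad\mu>0.\tag{21}$$

*Theorem 5:* Let $G$ be well connected, and let $F$ be a Fisher isometry from a nonempty connected open set $U\subset B_G$ onto an open subset of the family (21). Then there are a surjection $\pi:\Omega\to\{\pm1\}^n$ and a positive function $\kappa$, summing to 1 on each fiber of $\pi$, such that

$$F(p)(\omega)=\kappa(\omega)\,p(\pi(\omega)).\tag{22}$$

This formula extends $F$ to an isometry between the entire families.

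*Proof:* By Theorem 4, the pullback of the e-connection of (21) is the e- or the m-connection of $B_G$.

Suppose that it is the m-connection. Then $F$ has the form $\theta=A\eta+b$. The functions $\tilde\psi(A\eta+b)$ and $\phi(\eta)$ have the same Hessian on $U$. By analyticity, they differ by an affine function on the whole range of $\eta$. The first has bounded gradient because $\Omega$ is finite, whereas $\partial\phi=w$ is unbounded. This is a contradiction.

Therefore $\theta=Aw+b$ with $A$ invertible. The same reasoning gives $\tilde\psi(Aw+b)=\psi(w)+c\cdot w+c_0$ for all $w$. With $\kappa(\omega)=\mu(\omega)e^{b\cdot\tau(\omega)-c_0}$, this reads

$$\sum_\omega\kappa(\omega)\,e^{w\cdot(A^\top\tau(\omega)-c)}=\sum_xe^{w\cdot\chi(x)}.$$

Distinct exponentials are linearly independent, the vectors $\chi(x)$ are distinct, and $\kappa>0$. Hence

$$A^\top\tau(\omega)-c=\chi(\pi(\omega))\tag{23}$$

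for a surjection $\pi$, and $\kappa$ sums to 1 on each fiber. Substitution in (21) gives (22) for all $w$. ∎

In statistical terms, $\pi$ is a sufficient statistic, and $\kappa$ adds noise that does not depend on the parameter. The inner geometry of a small piece of $B_G$ thus fixes its embedding as a finite exponential family, up to this unavoidable freedom.

### C. The Wiring and the Weights

*Theorem 6:* Let $G$ be well connected and let $G'$ be any graph. Suppose that $F$ is an isometry between nonempty connected open subsets of $B_G$ and $B_{G'}$. Then, after the neurons of $G'$ are renumbered, $G'=G$ and $F$ is induced by a change of variables

$$x'_i=\pm x_ix_{a(i)},\tag{24}$$

where $a(i)$ is $0$ or a neighbor of $i$. The parameters of $F(w)$ are a signed permutation of those of $w$.

*Proof:* Apply Theorem 5. The statistic of $B_{G'}$ is injective, so (23) shows that $\pi$ is a bijection, and hence $\kappa=1$. Identify the two state spaces by $\pi$. By (23), the functions $\chi_e$ and the functions $\chi'_{e'}$ span the same space of mean-zero functions under the uniform distribution. This identification preserves $g$ and $T$ at the origin.

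Let $\sigma$ be one of the $\chi'_{e'}$. Its operator $T_\sigma$ exchanges the partners of $e'$ in pairs and annihilates the other links of $\hat G'$. Its eigenvalues therefore lie in $\{0,\pm1\}$.

Write $\sigma=\sum c_e\chi_e$, so that $\sum c_e^2=1$. This homogeneous quadratic takes only the values $\pm1$, also when $x_0=-1$ is allowed. The linear form multiplying any $x_a$ then takes values in $\{0,\pm1\}$, so it is $0$, $\pm x_b$, or $(\pm x_b\pm x_c)/2$. It follows that either $\sigma=\pm\chi_e$, or $\sigma$ has coefficients $\pm1/2$ on a four-cycle.

In the second case the product of the four signs is $-1$, since otherwise $\sigma$ would take the value 2. The symmetric $4\times4$ matrix $C=(c_{ab})$ then satisfies $C^2=I/2$. Some vertex $m$ off the cycle is adjacent to both ends of one of its sides. If the cycle avoids $0$, take $m=0$. If the cycle is $0,i,j,k$, take a neighbor of $i$ outside the edge $jk$.

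The links from $m$ to the cycle span an invariant subspace of $T_\sigma$, on which it acts by a nonzero principal submatrix of $C$. This gives an eigenvalue of modulus in $(0,1/\sqrt2]$, a contradiction. Hence every $\chi'_{e'}$ is some $\pm\chi_e$, which proves the assertion about the parameters.

Write $x'_i=\pm\chi_{t_i}$. Every link of $\hat G$ is some $t_i$ or some $t_i\oplus t_k$. The $n$ links $t_i$ thus form a spanning tree in which the ends of every link are at distance at most two. Root this tree at $0$, so that it has depth at most two. Renumber so that $t_i$ joins $i$ to its parent $a(i)$. This gives (24).

Finally, $ik$ is an edge of $G'$ exactly when $t_i\oplus t_k$ is a link. If $i$ and $k$ are siblings, this set is $ik$. If one is the parent of the other, this set is a spoke, and $ik$ is an edge of both graphs. In all other cases it has four elements and the tree distance exceeds two, so $ik$ is an edge of neither graph. Hence $G'=G$. ∎

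For a fully connected machine with $n\ge4$, the tree must be a star. The local isometries are then precisely the $2^n(n+1)!$ maps generated by sign changes and permutations of $x_0,\dots,x_n$. These are the known symmetries of the cut polytope (Deza, Grishukhin, and Laurent [15]). Theorem 6 shows that allowing nonlinear and merely local maps produces no others.

### D. Neurons with a Single Neighbor

Some hypothesis on the topology is necessary.

*Theorem 7:* If a neuron has exactly one neighbor, then every point of $B_G$ has a neighborhood on which the Fisher metric admits infinitely many dually flat structures.

*Proof:* Let $l$ be the neuron and $j$ its neighbor. Summing over $x_l$ changes only the threshold of $j$. A machine is therefore specified by its marginal $p'\in B_{G-l}$ and two angles $\alpha_\pm\in(0,\pi)$, where

$$p(x_l=1\mid x_j=\pm1)=\sin^2(\alpha_\pm/2).$$

In these coordinates,

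$$g=g_{G-l}+p'(x_j=1)\,d\alpha_+^2+p'(x_j=-1)\,d\alpha_-^2.$$

Translations of $\alpha_+$ are local isometries. The component of $T$ along $\alpha_+$ is the third moment of the corresponding score, namely $2p'(x_j=1)\cot\alpha_+$. Different small translations thus carry $T$ to different cubic forms. ∎

In particular, a connected triangle-free network with at least two neurons is rigid if and only if every neuron has at least two neighbors.

## VI. General Exponential Families

The same method shows that rigidity is the typical situation in information geometry.

*Theorem 8:* Let $D\ge5$. For all cubic forms $T$ on Euclidean $\mathbb R^D$ outside a proper algebraic subset, system (5), with $R$ given by (4), has a one-dimensional solution space. Consequently, if $|\Omega|\ge\binom{D+3}{3}$, the $D$-dimensional family (21) is rigid for almost every choice of $\mu$ and $\tau$.

*Proof:* The coefficients of (5) are polynomial in $T$, so one example suffices for the first assertion. We use the fact that a small change in the coefficients of a linear system cannot increase the dimension of its solution space.

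Take $T=\sum_ie_i^{\otimes3}+\varepsilon S$, and write $u\wedge v=uv^\top-vu^\top$. For $i\ne j$, as $\varepsilon\to0$,

$$\varepsilon^{-1}[T_{e_i},T_{e_j}]\longrightarrow\beta_{ij}\,e_i\wedge e_j+\sum_{k\ne i,j}S_{ijk}\,(e_i-e_j)\wedge e_k,\tag{25}$$

where $\beta_{ij}=S_{iij}+S_{ijj}$. It is enough to solve (5) with this limit in place of $R$.

Choose the $\beta_{ij}$, $i<j$, algebraically independent. For distinct indices put $S_{ijk}=\delta c_{ijk}$, where $c_{ijk}=1$ if $\{i,j,k\}$ consists of three consecutive integers, and $c_{ijk}=0$ otherwise. Write $X_{iii}=\lambda_i$, and write all other components of $X$ as $\delta Y_{ijk}$.

For distinct $i,j,k$, take the entries $(k,k)$ and $(j,k)$ of (5) with $(u,v,t)=(e_i,e_j,e_k)$. Dividing by $\delta$ and letting $\delta\to0$, we obtain $(\beta_{jk}-\beta_{ik})Y_{ijk}=0$ and

$$(\beta_{jk}-\beta_{ik})Y_{ijj}-(\beta_{jk}-\beta_{ij})Y_{ikk}=c_{ijk}(\lambda_j-\lambda_k).\tag{26}$$

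It remains to show that these equations force $Y=0$ and make $\lambda_i$ constant. The first equation already gives $Y_{ijk}=0$ for distinct indices.

Fix $i$. The left sides of (26) for the three pairs in a set $\{j,k,l\}$ are linearly independent. Indeed, their determinant is, up to sign,

$$(\beta_{jk}-\beta_{ik})(\beta_{kl}-\beta_{il})(\beta_{lj}-\beta_{ij})-(\beta_{jk}-\beta_{ij})(\beta_{kl}-\beta_{ik})(\beta_{lj}-\beta_{il})\ne0.$$

Unless $(D,i)=(5,3)$, there is an $l$ with $|l-i|\ge3$, so that $c_{ijl}=0$ for all $j$. The pairs with $c_{ijk}=1$ form a path, so some pair $j,k$ outside $\{i,l\}$ has $c_{ijk}=0$. The three equations for $\{j,k,l\}$ give $Y_{ill}=0$. The equations involving $l$ then give $Y_{imm}=0$ for all $m\ne i$. Hence $\lambda_j=\lambda_k$ whenever $c_{ijk}=1$.

These equalities connect all the indices. For $D=5$, the values $i=1,2,4$ suffice. All the equations (26) are now homogeneous, so $Y=0$ also in the excepted case. This proves the first assertion.

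For the second, write a form with the above property as a finite sum $\sum_av_a^{\otimes3}$. Mix the uniform distribution on $\{\pm1\}^D$ with atoms of mass $r^{-3}$ at the points $rv_a$. As $r\to\infty$, the covariance tends to the identity and the third central moment tends to the chosen form. For large $r$, the exponential family generated by this distribution has $\dim L_P=1$ at $\theta=0$.

This property depends only on moments of order at most three. By Carathéodory's theorem, $\binom{D+3}{3}$ atoms suffice to reproduce them, and atoms may be split to reach $|\Omega|$. Some minor of (5) certifying the property is therefore a nonzero rational function of $(\mu,\tau)$. Theorem 1 completes the proof. ∎

Five is the least dimension in which the curvature at a point can generically determine $\pm T$. In dimensions two, three, and four, the cubic forms have $4$, $10$, and $20$ components, while curvature tensors have $1$, $6$, and $20$. In dimension four, the tensors (4) also satisfy a nontrivial algebraic condition [7]. The generic fibers of (4) thus have positive dimension in all three cases.

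## VII. Conclusions

For well connected Boltzmann machines, the dual connections are invariants of the Riemannian metric. The curvature tensor determines them at almost every machine. An arbitrarily small piece of the manifold determines the divergence, the embedding, the graph, and the weights up to relabeling. The dual connections of a generic exponential family of dimension at least five are likewise determined by its metric.

Two cases remain open. The first is that of networks of minimum degree two in which some neuron has exactly two neighbors and these are adjacent. The second concerns hidden units. Our theorems apply to the joint distributions of visible and hidden neurons, but we do not know whether the Fisher metric of the visible marginals determines the hidden wiring.

## Appendix: Five Fully Connected Neurons

We show that $\dim L_P\le1$ at some point of $B_{K_5}$. Set all edge weights to zero and all thresholds equal. The standardized states $z_i$ are independent, and their common third moment $\gamma$ can be any real number. Identify $s_i$ with $z_i$ and $ij$ with $z_iz_j$. These form an orthonormal basis of the tangent space. The nonzero components of $T$ are 1 on the triangles of $\hat G$, together with

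$$T(s_i,s_i,s_i)=T(s_i,ij,ij)=\gamma,\qquad T(ij,ij,ij)=\gamma^2.\tag{27}$$

The links on $0$ and any four neurons span a subspace closed under $(u,v)\mapsto T_uv$. A solution of (5) restricts on this subspace to a solution for $K_4$. By Theorem 3 and polynomial dependence on $\gamma$, the restriction is a multiple of $T$ for all but finitely many $\gamma$. The five multiples agree, since $T$ is nonzero on the overlaps.

Suppose that $\dim L_P\ge2$ for all $\gamma$. For large $\gamma$, subtracting a multiple of $T$ and normalizing then gives a solution of norm 1 supported on triples of links that involve all five neurons. Such a triple is of one of two kinds:

1) a spoke and two disjoint edges;
2) two adjacent edges and an edge disjoint from both.

Let $X\ne0$ be a limit point of these solutions as $\gamma\to\infty$.

By (27), the terms of order $\gamma^4$ and $\gamma^3$ in $[T_u,T_v]$ vanish. Let $\rho(u,v)$ be the coefficient of $\gamma^2$. It is zero unless $u$ and $v$ are distinct adjacent edges. In particular, for $u=s_i$ and $v=ij$ the two contributions $\pm\,(ij)\wedge s_j$ cancel. For the three sides $u,v,t$ of a triangle of $G$,

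$$\rho(u,v)=u\wedge v-v\wedge t-t\wedge u.\tag{28}$$

The three cyclic versions of (28) are linearly independent, so they span all the skew operators on the span of $u,v,t$.

The limit $X$ satisfies (5) with $\rho$ in place of $R$. If $f$ is a spoke, or an edge disjoint from the triangle, this equation says that $X_f$ commutes with all three operators. Hence $X_f$ preserves the span of $u,v,t$ and acts on it as a scalar. It follows that $X(f,u,y)=0$ for every link $y\ne u$. This includes every triple of the two kinds above, so $X=0$, a contradiction. ∎
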